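# Distributed Minimization of Sequences of Convex Functions With a Common Minimizer by a Broadcast Multiscale Cutting-Plane Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study agents that minimize a sum of private, time-varying convex functions on $\mathbb R^M$ over random, directed, noiseless links. The broadcast adaptive subgradient method of Cavalcante, Rogers, Jennings, and Yamada requires local functions with a common minimizer and known optimal values, and its convergence proof also needs an interior point. We propose a multiscale cutting-plane method for which it suffices that the *sums* have a common minimizer and that the local functions be uniformly Lipschitz on a large enough ball. If information from each agent keeps reaching all others, then almost surely the optimality gaps vanish and all estimates converge to one point along paths of finite length. Suppose further that the conditional expected flooding time is at most $\tau$, that a bound on the norm of a solution is known, and that the method runs with zero tolerance. Then the gaps, disagreements, and steps are summable in expectation, and they exceed a relative level $\eta$ at only $O(\tau M^3\log^4(2M/\eta))$ instants on average, for all $\eta\le1$ at once. For one prescribed $\eta\le1/(225M)$, the count can be lowered to $O(\tau M\log(1/\eta))$, which is optimal. Agents can be anonymous if the local functions share a minimizer; otherwise they use labels and relay subgradients. The price is longer messages and the computation of centroids.**

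***Index Terms*—Adaptive projected subgradient method, broadcast gossip, cutting-plane methods, decentralized optimization, random networks.**

## I. Introduction

In source localization, environmental modeling, and distributed adaptive filtering, every measurement gives some agent a new cost function. The network must then agree on a point that nearly minimizes the current sum of these functions, although the sum changes faster than information can travel.

Cavalcante, Rogers, Jennings, and Yamada [1] addressed this problem by combining the adaptive projected subgradient method [2] with random averaging. Their main result [1, Theorem 2] gives asymptotic minimization of the local functions and mean square consensus. It assumes that one point minimizes all local functions, that the optimal values are known, and that the averaging is nonexpansive in mean square and contracts disagreement at bounded intervals. Convergence of the estimates also requires an interior point of the solution set.¹ Later studies admit noisy links and perturbations [3], [4], but the more recent of them still assumes common local minimizers, known optimal values, and, for convergence, an interior point. Results for dependent random networks [5] treat fixed functions. General decentralized online optimization [6] allows arbitrary changes, but its regret bounds grow with the horizon and do not force the individual gaps to vanish.

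More is known for a single agent. Gollapudi *et al.* [7] showed that cutting-plane methods can have bounded total regret when all cuts contain a common point. The bound was recently improved to $O(M)$ [8] and to the optimal $O(\sqrt M)$ [9] (see also [10]). In a network, however, an agent is also charged for functions that it has not yet seen, so the movement of the estimates has to be controlled too. Bounded movement is the goal of nested convex body chasing [11], where the feasible sets are revealed in full.

We control gaps, disagreement, and movement together, over random links and from subgradients alone. For uniformly Lipschitz functions, Theorem 1 improves [1, Theorem 2] as follows.

1. Only the global functions need a common minimizer, provided that agents have labels and relay subgradients. With the common local minimizers assumed in [1], agents remain anonymous.
2. No optimal value is used, and convergence needs no interior point. If an interior point exists, convergence takes finitely many steps.
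3. The asymptotic statements need neither balanced weights nor bounded communication intervals.
4. Under a network assumption weaker than that of [1], the errors are summable, and the expected number of errors above $\eta$ is polylogarithmic in $1/\eta$ (with the tolerance of the method set to zero). For the iteration in [1], the errors need not be summable, and this number can be of order $\eta^{-2}$.

These gains require a different and more expensive algorithm. We do not treat the noisy links of [3], [4], and for one agent our bound on the total gap is weaker in $M$ than those of [8], [9].

Several ingredients come from earlier work. Centroids of inflated sets are used in [7]. In [11], a local search is run until its failure yields a cut for an outer centroid method, and an unknown radius is found by doubling. That recursion is on subspaces, whereas ours is on balls. Agents exchange constraints in [12], [13]. Keeping the most advanced neighboring state is a form of max-consensus, which is applied to ellipsoids in [14].

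Section II formulates the problem, Section III presents the algorithm and the main results, and Section IV gives two applications. The main proofs are in the appendices.

¹ The hypothesis printed in [1] is that a subset of the consensus subspace lies in no hyperplane. This cannot hold with two or more agents, so we read it as an interior-point condition, as in [4].

## II. Preliminaries

### A. Basic Tools in Convex Geometry

We write $B(x,r)$ for a closed Euclidean ball, $d(x,K)$ for the distance to a closed convex set $K$, and $P_K$ for the projection onto $K$. The width of a convex body $V$ along a unit vector $a$ is $w(V,a):=\max_{x,y\in V}\langle a,x-y\rangle$. A *cut* is a pair $(a,\beta)$ with $\|a\|=1$, identified with the half-space $\{y\mid\langle a,y\rangle\le\beta\}$. For $g\neq0$, the *cut through $x$ with normal $g$* is $\{y\mid\langle g,y-x\rangle\le0\}$.

*Fact 1 (Shallow cuts; cf. [7]):* If $V\subset\mathbb R^M$ is a convex body with centroid $c$ and $\|a\|=1$, then
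$$\operatorname{vol}\{y\in V\mid\langle a,y-c\rangle\le w(V,a)/(8M)\}\le e^{-1/4}\operatorname{vol}V.$$

Indeed, by Grünbaum's theorem [15], the part of $V$ with $\langle a,y-c\rangle\le0$ has relative volume at most $1-1/e$. Any section of $V$ orthogonal to $a$ is the base of two cones in $V$ whose heights add up to $w(V,a)$, so its area is at most $M\operatorname{vol}V/w(V,a)$. The remaining slab therefore has relative volume at most $1/8$, and $1-1/e+1/8<e^{-1/4}$.

### B. Problem Formulation

At time $i=0,1,\ldots$, each agent $k\in\mathcal N:=\{1,\ldots,N\}$ holds an estimate $h_k[i]$ and can compute subgradients of a convex function $\Theta_k[i]:\mathbb R^M\to\mathbb R$. We define
$$\Theta[i]:=\sum_{k\in\mathcal N}\Theta_k[i],\qquad\Theta^\star[i]:=\inf\Theta[i],\qquad\Upsilon:=\bigcap_{i\ge0}\arg\min\Theta[i].$$
Following [1], we call the local functions *temporally related* if $\Upsilon\ne\emptyset$, and *spatially related* if $\Theta_1[i],\ldots,\Theta_N[i]$ have a common minimizer for each $i$. In the latter case, every point of $\Upsilon$ minimizes every local function. A cut is *valid* if it contains $\Upsilon$.

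The random set $\mathcal E[i]$ consists of the pairs $(k,l)$ such that $l$ receives the broadcast of $k$ at time $i$, and it includes all pairs $(k,k)$. The filtration $(\mathcal F_i)$ records the links before time $i$ and the subgradients chosen up to time $i$.

*Definition 1 (Flooding time):* $T_i$ is the smallest $t\ge1$ such that, for all $k,l\in\mathcal N$, there are agents $k=k_0,\ldots,k_t=l$ with $(k_s,k_{s+1})\in\mathcal E[i+s]$ for $0\le s<t$. If there is no such $t$, then $T_i=\infty$.

The agents share an arbitrary initial radius $D_0>0$. When $\Upsilon\ne\emptyset$, let $\kappa\ge1$ be the smallest integer with $D:=2^{\kappa-1}D_0\ge d(0,\Upsilon)$. Thus $\kappa=1$ if $D_0$ bounds the norm of a solution. We use the following assumptions.

- **(A1)** $\Upsilon\ne\emptyset$.
- **(A2)** Every $\Theta_k[i]$ is $G$-Lipschitz on $B(0,3D)$, where $G>0$.
- **(A3)** Almost surely, $T_i<\infty$ for every $i$.
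- **(A4)** There is a constant $\tau$ with $E[T_i\mid\mathcal F_i]\le\tau$ for every $i$.

The agents need not know $G$, $D$, or $\tau$. Clearly (A4) implies (A3). The next lemma shows that (A4) covers the networks of [1], with the conditioning taken on the whole past, as the supermartingale argument there requires. We denote by $\mathbf J$ the orthogonal projection of $\mathbb R^{MN}$ onto $\{(h,\ldots,h)\mid h\in\mathbb R^M\}$.

*Lemma 1:* Let $0<\epsilon\le1$. Suppose that any $I+1$ consecutive instants include an instant $i$ for which some random matrix $\mathbf P$ satisfies
$$\mathbf{PJ}=\mathbf J,\qquad\|E[\mathbf P^T\mathbf P\mid\mathcal F_i]\|_2\le1,\qquad\|E[\mathbf P^T(\mathbf I-\mathbf J)\mathbf P\mid\mathcal F_i]\|_2\le1-\epsilon,$$
and has a zero $(l,k)$ block whenever $(k,l)\notin\mathcal E[i]$. Then (A4) holds with $\tau=16(I+1)N^3/\epsilon^2$.

*Proof:* See Appendix I. ∎

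We measure performance by the relative gap
$$\ell[i]:=\max_k\frac{\Theta[i](h_k[i])-\Theta^\star[i]}{NGD}$$
and by the *error*
$$\Delta[i]:=\max\left\{\ell[i],\ \max_{k,l}\frac{\|h_k[i]-h_l[i]\|}{D},\ \max_k\frac{\|h_k[i+1]-h_k[i]\|}{D}\right\}.$$

*Example 1 (Limits of the subgradient iteration):* This construction is standard (cf. [16]). Let $M=2$, start all agents at $(1,0)$, and let every $\Theta_k[i]$ be the distance to the line through the origin with angle $\theta_0+\cdots+\theta_i$. With unit step sizes, the method of [1] projects onto these lines in turn. If $\theta_i=1/(i+2)$, the norm of the estimates stays above $1/2$, so they circle forever and their gaps are not summable. If $\sin\theta_i=4\eta<1$ for all $i$, the squared norm at time $i$ is at least $1-16i\eta^2$. The local gap then exceeds $\eta$ at no fewer than $1/(32\eta^2)$ instants.

## III. Proposed Algorithm

Each agent runs a hierarchy of centroid methods. Level $m$ searches a small ball around the centroid of level $m-1$, so work at fine levels hardly moves the estimate. When a level proves that its ball contains no solution, it passes one cut to the preceding level.

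Fix $Q\ge120M(4+\ln M)$ and a nonincreasing sequence of *tolerances* $\zeta[i]\in[0,1]$ tending to zero. The choice $\zeta\equiv0$ is allowed. For $m\ge0$ and $0<\eta\le1$, put
$$Q_m:=Q^{2^m},\quad L_m:=\frac{Q_m}{10M},\quad\eta_m:=170Me^{-L_m},\quad q(\eta):=10M\ln\frac{170M}{\eta}.\tag{1}$$
Then $\eta_m\le\eta$ if and only if $Q_m\ge q(\eta)$. Let $m[i]$ be the smallest $m$ with $\eta_m\le\zeta[i]$, or $\infty$ if $\zeta[i]=0$.

A *state* is a sequence $S=(j,\mathcal L_0,\mathcal L_1,\ldots)$, where $j\ge0$ is an integer and the $\mathcal L_m$ are finite lists of cuts, only finitely many of them nonempty. It determines radii $R_0:=2^jD_0$ and $R_{m+1}:=e^{-L_m}R_m$. Starting from $c_{-1}:=0$, it also determines
$$\begin{aligned}K_m&:=\{y\mid\langle a,y\rangle\le\beta\ \text{ for all }(a,\beta)\in\mathcal L_m\},\\V_m&:=\{y\in B(c_{m-1},2R_m)\mid\langle a,y\rangle\le\beta+R_{m+1}\ \text{ for all }(a,\beta)\in\mathcal L_m\},\\c_m&:=\text{the centroid of }V_m.\end{aligned}$$
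An empty list gives $c_m=c_{m-1}$, so the *centers* $c_0,c_1,\ldots$ are eventually constant. Their final value is the estimate $h(S)$. We say that level $m$ *accepts* a cut $(a,\beta)$ if
$$\beta+R_{m+1}-\langle a,c_m\rangle\le\frac{w(V_m,a)}{8M}.\tag{2}$$

*Definition 2 (Insertion of a cut at time $i$):* If no level $m\le m[i]$ accepts the cut, the state is unchanged.² Otherwise take the smallest accepting level $m$ and proceed as follows.

1. Append the cut to $\mathcal L_m$ and empty every $\mathcal L_p$ with $p>m$.
2. If $d(c_{m-1},K_m)\le R_m$, stop.
3. Otherwise, if $m=0$, increase $j$ by one, empty all lists, and stop.
4. Otherwise, let $y:=P_{K_m}(c_{m-1})$ and take as the new cut the one through $y$ with normal $c_{m-1}-y$. Decrease $m$ by one and return to step 1.

² This test is finite even if $m[i]=\infty$. Beyond the last nonempty list, (2) reads $\beta-\langle a,h(S)\rangle\le R_m/(2M)-R_{m+1}$, and the right side decreases with $m$.

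We order lists by length and break ties lexicographically by their numerical entries. States are ordered lexicographically by $(j,\mathcal L_0,\mathcal L_1,\ldots)$. The *$m$-truncation* of $S$ is $[S]_m:=(j,\mathcal L_0,\ldots,\mathcal L_m)$, with $[S]_{-1}:=j$. Truncations are ordered in the same way, so $S\le S'$ implies $[S]_m\le[S']_m$.

The algorithm has two modes. *Mode I* is for spatially related functions and anonymous agents. *Mode II* needs no spatial relation, but agents have distinct labels and know $N$ (see also Remark 1.5).

*Algorithm 1:* Every agent starts from the state $S_k[0]$ with $j=0$ and empty lists. At time $i$, agent $k$ does the following.

1. It sets $h_k[i]:=h(S_k[i])$.
2. *(Local step)* It obtains $S'_k[i]$ from $S_k[i]$ by inserting cuts.
   - *Mode I:* It chooses $g\in\partial\Theta_k[i](h_k[i])$. If $g\ne0$, it inserts the cut through $h_k[i]$ with normal $g$.
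   - *Mode II:* It creates a *record* containing its label, the index $i$, the distinct centers of $S_k[i]$, and a subgradient of $\Theta_k[i]$ at each of them. It then uses every index for which it holds all $N$ records for the first time. For each point $x$ common to these records, it adds the $N$ subgradients at $x$. If the sum $g$ is nonzero, it inserts the cut through $x$ with normal $g$.
3. *(Mixing step)* It broadcasts $S'_k[i]$, together with the records it holds in Mode II, and sets
$$S_k[i+1]:=\max\{S'_l[i]\mid(l,k)\in\mathcal E[i]\}.$$

By the subgradient inequality, the cuts produced in step 2 are valid in both modes.

*Definition 3 (Admissible states):* A state is *admissible* if its cuts are valid, $R_0\le D$, and, for every $m\ge0$,
$$d(c_{m-1},K_m)\le R_m,\qquad\operatorname{vol}V_m\le e^{-|\mathcal L_m|/4}\operatorname{vol}B(0,2R_m).\tag{3}$$

*Lemma 2:* Assume (A1). In an admissible state all centers are well defined, $|\mathcal L_m|+1\le Q_m/2$, and
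$$\|c_p-c_m\|\le\tfrac52R_{m+1}\qquad(p\ge m\ge-1).\tag{4}$$
Inserting a valid cut preserves admissibility. If $m\le m[i]$ is the smallest level that accepts the cut, the insertion either increases $j$, or lengthens some $\mathcal L_p$ with $p\le m$ and leaves $[S]_{p-1}$ unchanged.

Hence all states in Algorithm 1 are admissible, and the state of an agent never decreases. The next lemma shows that a nearly central cut that is rejected passes close to *every* solution, including solutions far outside the ball being searched.

*Lemma 3:* Assume (A1). Suppose that level $m$ of an admissible state does not accept a cut $(a,\beta)$ that satisfies
$$\beta\le\langle a,c_m\rangle+3R_{m+1}.\tag{5}$$
Then $|\langle a,c_m-u\rangle|\le32Me^{-L_m}(\|u\|+4D)$ for every $u\in\Upsilon$.

*Proof:* Both lemmas are proved in Appendix II. ∎

We can now state the main result.

*Theorem 1 (Broadcast Multiscale Cutting-Plane Method):* Assume (A1) and (A2). Run Algorithm 1 in Mode II, or in Mode I if the local functions are spatially related.

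**(a)** *(Finite length and size of the states)* For every sequence of graphs, $\|h_k[i]\|\le5D/2$ and $\sum_i\|h_k[i+1]-h_k[i]\|<\infty$ for all $k$. If $\zeta[i]>0$, then $S'_k[i]$ contains at most $\max\{Q,q(\zeta[i])^2\}$ cuts.

**(b)** *(Almost sure minimization, consensus, and convergence)* Under (A3), with probability one, $\Delta[i]\to0$ and all estimates converge to the same point $\hat h$. Moreover, $\Theta[i](\hat h)-\Theta^\star[i]\to0$.

**(c)** *(Number of large errors)* Under (A4), for every $\eta\in(0,1]$,
$$E\big[\#\{i\mid\Delta[i]>\max\{\eta,\zeta[i]\}\}\big]\le\begin{cases}2\tau\kappa Q,&q(\eta)\le Q,\\2\tau\kappa\,q(\eta)^4/Q,&q(\eta)>Q.\end{cases}$$

**(d)** *(Summable errors)* Under (A4),
$$E\Big[\sum_{i\ge0}\Delta[i]\Big]\le11\tau\kappa Q+\sum_{i\ge0}\zeta[i].$$

**(e)** *(Finite termination)* Under (A3), if $\Upsilon$ has an interior point, then with probability one there is a time $i_0$ such that $h_k[i]=\hat h\in\arg\min\Theta[i]$ for all $k$ and all $i\ge i_0$.

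*Proof:* See Appendix III. ∎

With $\zeta\equiv0$ and the smallest allowed $Q$, the bound in (c) is $O(\tau\kappa M^3\log^4(2M/\eta))$, and the bound in (d) is $O(\tau\kappa M\log(2M))$.

Now suppose that $\kappa=1$ and that one accuracy $\eta\le1/(225M)$ is prescribed. Taking $Q=120M\ln(1/\eta)$ and $\zeta[0]\le\eta$ gives
$$E\big[\#\{i\mid\Delta[i]>\eta\}\big]\le240\,\tau M\ln(1/\eta),\tag{6}$$
and all other conclusions of the theorem remain in force. This bound is optimal up to an absolute constant.

*Proposition 1 (Lower bound):* Let $N\ge2$, let $\tau\ge1$ be an integer, and let $0<\eta\le1/(225M)$. Consider any algorithm, possibly randomized, in which agent $k$ learns $\Theta_k[i]$ in full at time $i$ and messages have unlimited size. There is a spatially related problem satisfying (A1)–(A4) with $G=D=D_0=1$ and all optimal values zero for which
$$E\big[\#\{i\mid\ell[i]>\eta\}\big]\ge\tfrac14\tau M\log_3(1/\eta).$$

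*Proof:* See Appendix IV. ∎

*Remark 1 (On Theorem 1):*

1. *(Bounded subgradients)* In [1], only the subgradients actually used are assumed bounded, and only local gaps are controlled. In Mode I we may likewise replace (A2) by the bound $G$ on the subgradients used, and $\ell[i]$ by $\max_k(\Theta_k[i](h_k[i])-\min\Theta_k[i])/(GD)$. The same proof gives every assertion except the last one in (b).

2. *(Monotone approximation)* We do not retain the monotone decrease of distances in [1, Theorem 2(a)]. Without optimal values, a single agent that queries only its estimate $h$ cannot guarantee this property and also move. Any observed value $\theta$ and subgradient $g$ are consistent with the function $\theta+\|g\|\,\|\cdot-h\|$, which $h$ minimizes.

3. *(Connectivity)* For deterministic graphs, (A3) is necessary for any method to satisfy (b) on all problems. If $T_i=\infty$, some agent $l$ receives nothing that originates at some agent $k$ from time $i$ on. Let all functions vanish except those of $k$ from time $i$ on. Then $l$ cannot tell whether these equal $\|\cdot-v\|$ or $\|\cdot+v\|$, where $v\ne0$.

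4. *(Messages)* With $\zeta[i]=(i+1)^{-2}$ and the smallest $Q$, the bound in (d) is finite and a state has $O(M^2\log^2(M(i+2)))$ cuts, independently of $N$. In Mode I this is the entire message. In Mode II, the proof needs only one agent to use each index. Agents may therefore use indices in order, broadcast the first index not known to have been used, and delete older records. Along every path, either a record or the news of its use is forwarded, so index $t$ is used and deleted by time $t+T_t$.

5. *(Unknown $N$)* In Mode II, agents may draw their labels from a continuous distribution and broadcast the set of labels they have heard of. An agent treats this set as $\mathcal N$, resets its state when the set grows, and ignores states sent with a different set. It skips any insertion that would make some $K_m$ empty. An agent with the full set holds only admissible states, and all agents have the full set at time $T_0$. Theorem 1 then holds with time counted from $T_0$.

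## IV. Possible Applications

We revisit the two applications of [1]. The statements below are consequences of Theorem 1, and we report no simulations.

### A. Acoustic Source Localization

Let $\Theta_k[i]$ be the distance to a disk in $\mathbb R^2$ that is built from a range measurement and contains the source. At each instant, one agent is chosen uniformly and independently of the past, and it broadcasts to all agents in range. Suppose that the range graph is $\mathcal F_i$-measurable and connected at every time $i$. Then a link leaves any given nonempty proper set of agents with conditional probability at least $1/N$. The last paragraph of Appendix I gives (A4) with $\tau=N^3$.

Mode I applies with $G=1$. The estimates converge to a common point, and the errors are summable if the tolerances are. This includes exact ranges, for which $\Upsilon$ can be a single point. If all disks contain a fixed ball around the source, the agents stop in finite time at a point that lies in every later disk.

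### B. Environmental Modeling With Faulty Sensors

Suppose that all agents sample a field at a common site $x[i]$ and obtain
$$y_k[i]=\langle\alpha,\Phi(x[i])\rangle+n_k[i],\qquad\|\Phi(x[i])\|\le G.$$
At each instant, $n_k[i]=0$ for a strict majority of the agents. The other sensors, which may change over time, make arbitrary errors. With $\Theta_k[i](h):=|\langle h,\Phi(x[i])\rangle-y_k[i]|$, the triangle inequality gives
$$\Theta[i](h)-\Theta[i](\alpha)\ge|\langle h-\alpha,\Phi(x[i])\rangle|.$$
Thus $\alpha\in\Upsilon$. In general, the functions are not spatially related, $\Theta^\star[i]$ varies and is unknown, and $\Upsilon$ has no interior point. Nevertheless, under (A4) and with summable tolerances, Mode II gives
$$E\sum_i|\langle h_k[i]-\alpha,\Phi(x[i])\rangle|<\infty$$
for every agent, with no excitation condition on the sites.

## V. Conclusion

For uniformly Lipschitz functions and noiseless links, a common minimizer of the global functions and recurrent connectivity suffice for asymptotic minimization, consensus, and convergence. Labels are used only when the local functions are not spatially related. With bounded conditional expected flooding times and zero tolerance, the errors are summable, and polylogarithmically many of them exceed a given level on average. We do not know whether the optimal count (6) can be attained at all accuracies simultaneously. Our bounds count time instants and assume exact centroids, so an efficient implementation also remains to be developed.

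## Appendix I: Proof of Lemma 1

The case $N=1$ is trivial. Fix an instant $i$ as in the lemma and a set $A$ of $s$ agents, $0<s<N$. All expectations in this paragraph and the next are conditional on $\mathcal F_i$. Let $\pi$ be the conditional probability that some link leaves $A$. With a unit vector $b\in\mathbb R^M$, put $o:=\mathbf 1_{\mathcal N}\otimes b$, $v:=\mathbf 1_A\otimes b$, and $y:=\mathbf Pv$.

The matrix $\mathbf I-E[\mathbf P^T\mathbf P]$ is positive semidefinite, and its quadratic form vanishes at $o$. Hence $E[\mathbf P^T]o=E[\mathbf P^T\mathbf P]o=o$, so $E\langle o,y\rangle=s$. Since $E\|y\|^2\le s$ and $\langle o-v,v\rangle=0$,
$$E\|y-v\|^2\le2s-2E\langle v,y\rangle=2E\langle o-v,y-v\rangle.$$
The last inner product is zero unless a link leaves $A$. The Cauchy–Schwarz inequality therefore gives $E\|y-v\|^2\le4\pi(N-s)$. On the other hand, $(\mathbf I-\mathbf J)y=(\mathbf I-\mathbf J)\mathbf P(\mathbf I-\mathbf J)v$, so Minkowski's inequality gives
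$$(E\|y-v\|^2)^{1/2}\ge(1-\sqrt{1-\epsilon})\,\|(\mathbf I-\mathbf J)v\|\ge\frac\epsilon2\sqrt{\frac{s(N-s)}N}.$$
It follows that $\pi\ge\pi_0:=\epsilon^2/(16N)$.

Now fix a starting time and an agent $k$. The set of agents reached from $k$ is adapted to the filtration. Until it equals $\mathcal N$, it grows in each block of $I+1$ instants with conditional probability at least $\pi_0$. The conditional expected time to reach all agents is thus at most $(I+1)(N-1)/\pi_0$. The flooding time is at most the sum of these times over $k$. ∎

## Appendix II: Proofs of Lemmas 2 and 3

*(Proof of Lemma 2):* By the first inequality in (3), $V_m$ contains the ball of radius $R_{m+1}$ around $P_{K_m}(c_{m-1})$. Hence $c_m$ is defined. The second inequality gives $R_{m+1}^M\le e^{-|\mathcal L_m|/4}(2R_m)^M$. Since $L_m\ge48$,
$$|\mathcal L_m|+1\le4M(L_m+\ln2)+1\le5ML_m=Q_m/2.$$
Inequality (4) follows from $\|c_p-c_{p-1}\|\le2R_p$ and $R_{p+1}\le R_p/5$.

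During an insertion, every appended cut is valid and is accepted by the level that receives it. This holds by assumption for the first cut. A cut created in step 4 contains $K_m\supset\Upsilon$, by the characterization of projections. It also satisfies
$$\beta+R_m-\langle a,c_{m-1}\rangle=R_m-d(c_{m-1},K_m)<0,$$
so level $m-1$, which has not yet been modified, accepts it.

Suppose that the procedure stops in step 2 at level $p$. The earlier levels are unchanged, $\mathcal L_p$ has one more cut, and the later lists are empty. At level $p$, the first inequality in (3) is the stopping test, and the second follows from (2) and Fact 1. Empty lists satisfy (3) trivially.

If the procedure stops in step 3, then $D\ge d(0,\Upsilon)\ge d(0,K_0)>R_0$. Because $D/R_0$ is a power of two, $2R_0\le D$, and the new state is admissible. ∎

*(Proof of Lemma 3):* Since (5) holds and (2) fails, $w:=w(V_m,a)<32MR_{m+1}$. Let $y:=P_{K_m}(c_{m-1})$. By (3) and (4), $\|y\|\le R_0$ if $m=0$, and $\|y\|\le\frac52R_0+R_1$ otherwise. In both cases $\|y\|\le3D$.

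For $u\in\Upsilon$, put $t:=R_m/(\|u\|+3D)\in(0,1)$ and $y':=y+t(u-y)$. Then $y'\in K_m$ by convexity, and $\|y'-y\|\le R_m$. Hence $y$, $y'$, and $c_m$ all belong to $V_m$, and
$$|\langle a,c_m-u\rangle|\le|\langle a,c_m-y\rangle|+\frac{|\langle a,y-y'\rangle|}{t}\le w+\frac wt\le32Me^{-L_m}(R_m+\|u\|+3D).$$
The result follows from $R_m\le D$. ∎

## Appendix III: Proof of Theorem 1

Put $\eta_{-1}:=5$ and $\Gamma_m:=\kappa\prod_{p=0}^mQ_p$, so that $\Gamma_0=\kappa Q$ and $\Gamma_{m+1}=\kappa Q_m^4/Q$. We have $L^5e^{-L/2}\le674$ for all $L\ge0$, and $e^{-L_m/2}\le e^{-24}M^{-6}$. Therefore
$$\eta_mQ_m^5=1.7\cdot10^7M^6L_m^5e^{-L_m}\le1,$$
which gives
$$\eta_m\Gamma_{m+1}\le\kappa/Q_m\qquad(m\ge0).\tag{7}$$
By (4), all centers and estimates have norm at most $5D/2$. Together with (A2), this gives $\Delta[i]\le\eta_{-1}$. For admissible states and $m\ge0$, (4) also gives
$$[S]_m=[S']_m\ \Longrightarrow\ \|h(S)-h(S')\|\le5R_{m+1}\le\eta_mD.\tag{8}$$

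*(Proof of Part (a)):* Fix a $(p-1)$-truncation and a length $n\ge1$. A $p$-truncation that extends it with $|\mathcal L_p|=n$ first arises when some agent lengthens $\mathcal L_p$ from $n-1$ to $n$. Each agent does this at most once for the given truncation and length, because its state never decreases. There are $\kappa$ values of $j$ and at most $Q_p/2$ lengths at level $p$. Hence at most $N^{m+1}\Gamma_m$ distinct $m$-truncations ever occur, and this number bounds how often an agent's $m$-truncation changes.

If an agent's state changes, let $m\ge0$ be the smallest level whose truncation changes. The estimate then moves by at most $\eta_{m-1}D$. The total length is thus at most
$$D\sum_{m\ge0}\eta_{m-1}N^{m+1}\Gamma_m,$$
which is finite by (7).

Since $m[i]$ is nondecreasing, all lists beyond level $m[i]$ are empty at time $i$. The number of cuts is at most $\sum_{p\le m[i]}Q_p/2\le Q_{m[i]}$. This equals $Q$ if $m[i]=0$. Otherwise it equals $Q_{m[i]-1}^2<q(\zeta[i])^2$.

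*(Decomposition of time):* For the remaining parts, assume (A3) and fix $m\ge0$. Call $i$ *bad* if $\Delta[i]>\max\{\eta_m,\zeta[i]\}$. Let $t_0:=0$, and let $A_0$ be the $m$-truncation of the initial state. Given $t_n<\infty$ and $A_n$, define
$$s_n:=\inf\{i\ge t_n\mid\max_k[S'_k[i]]_m>A_n\}.$$
If $s_n<\infty$, put
$$A_{n+1}:=\max_k[S'_k[s_n]]_m,\qquad t_{n+1}:=s_n+T_{s_n}.$$
Then $A_0<A_1<\cdots$. By the mixing rule and Definition 1, every agent has $m$-truncation at least $A_n$ from time $t_n$ on. Consequently,
$$[S_k[i]]_m=[S'_k[i]]_m=[S_k[i+1]]_m=A_n\qquad(k\in\mathcal N,\ t_n\le i<s_n).\tag{9}$$

Different agents may extend the same list in different ways. The first claim shows that such conflicts cost only a factor of two per level, whatever the value of $N$.

*Claim 1:* The sequence $(A_n)$ has at most $\Gamma_m$ terms.

*Proof:* Fix $p\in\{0,\ldots,m\}$, and consider the terms with a given $(p-1)$-truncation and a given length of $\mathcal L_p$. Let $A_n$ be the first such term and $A_{n'}$ a later one.

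From time $t_n$ until the end of the local step at time $s_{n'-1}$, every state held by an agent has its $m$-truncation between $A_n$ and $A_{n'}$. All these states therefore have the given $(p-1)$-truncation and the given length of $\mathcal L_p$. By Lemma 2, no insertion in this period changes a $p$-truncation. Mixing does not change the largest $p$-truncation in the network. This largest truncation is thus constant during the period, and $[A_{n+1}]_p=[A_{n'}]_p$.

Hence the terms under consideration have at most two distinct $p$-truncations. Since there are at most $Q_p/2$ lengths, each $(p-1)$-truncation has at most $Q_p$ extensions among the terms of the sequence. The claim follows by induction on $p$, starting from the $\kappa$ values of $j$. ∎

Now define
$$b_n:=\min\big\{s_n,\ \inf\{i\ge t_n\mid\ell[i]>\max\{\eta_m,\zeta[i]\}\}\big\}.$$

*Claim 2:* If $b_n<\infty$, then $s_n\le b_n+T_{b_n}$.

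*Proof:* Write $i:=b_n$, and suppose that $s_n>i+T_i$. Let $p:=\min\{m,m[i]\}$. Then
$$\ell[i]>\max\{\eta_m,\zeta[i]\}\ge\eta_p.\tag{10}$$
By (9), all agents have the same $c_p$ and $V_p$ throughout the local steps at times $i,\ldots,i+T_i$. Level $p$ is available at these times. By Lemma 2, it accepts none of the cuts inserted, since otherwise an $m$-truncation would increase. Choose $u\in\Upsilon$ with $\|u\|\le D$.

In Mode I, let $g$ be the subgradient used by agent $l$ at time $i$, so $\|g\|\le G$. If $g\ne0$, its cut satisfies (5) at level $p$, by (4). Lemma 3 then gives
$$\Theta_l[i](h_l[i])-\Theta_l[i](u)\le\langle g,h_l[i]-u\rangle\le G\big(\tfrac52R_{p+1}+160MDe^{-L_p}\big),$$
and the same bound is trivial if $g=0$. Replacing $h_l[i]$ by $h_k[i]$ on the left adds at most $5GR_{p+1}$, by (8) and (A2). Summing over $l$ and using $R_{p+1}\le De^{-L_p}$ yields $\ell[i]\le\eta_p$.

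In Mode II, the point $c_p$ occurs in all records with index $i$. The sum $g$ of the corresponding subgradients belongs to $\partial\Theta[i](c_p)$, and $\|g\|\le NG$. If $g\ne0$, the cut through $c_p$ with normal $g$ is inserted by time $i+T_i$, so Lemma 3 applies. Whether or not $g$ is zero, we obtain
$$\Theta[i](h_k[i])-\Theta[i](u)\le\tfrac52NGR_{p+1}+\langle g,c_p-u\rangle\le NG\big(\tfrac52R_{p+1}+160MDe^{-L_p}\big).$$
Again $\ell[i]\le\eta_p$. In both modes this contradicts (10). ∎

By (8) and (9), no instant in $[t_n,b_n)$ is bad. By Claim 1, there is a last index $n$, and for it $s_n=\infty$. Claim 2 then gives $b_n=\infty$. For every earlier index, $t_{n+1}-b_n\le T_{b_n}+T_{s_n}$. We conclude that
$$\#\{\text{bad instants}\}\le\sum_{n:\,s_n<\infty}(T_{b_n}+T_{s_n}),\tag{11}$$
where the sum has fewer than $\Gamma_m$ terms.

*(Proof of Part (b)):* With probability one, (11) is finite for every $m$. Since $\eta_m\to0$ and $\zeta[i]\to0$, we obtain $\Delta[i]\to0$. Each sequence of estimates converges by part (a), and the limits coincide because the disagreement vanishes. The last assertion follows from $\ell[i]\to0$ and (A2).

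*(Proof of Part (c)):* Set $b_n=s_n=\infty$ for indices beyond the last one. The variables $S'_k[i]$ and $\ell[i]$ are $\mathcal F_i$-measurable, and $\{i+T_i=t\}\in\mathcal F_t$. By induction, $b_n$ and $s_n$ are stopping times. For any stopping time $s$, (A4) gives
$$E[T_s\mathbf 1_{s<\infty}]=\sum_iE\big[\mathbf 1_{s=i}\,E[T_i\mid\mathcal F_i]\big]\le\tau.$$
Taking expectations in (11), we obtain
$$E\big[\#\{i\mid\Delta[i]>\max\{\eta_m,\zeta[i]\}\}\big]\le2\tau\Gamma_m.\tag{12}$$
Given $\eta$, let $m$ be the smallest level with $\eta_m\le\eta$. If $q(\eta)\le Q$, then $m=0$ and $\Gamma_m=\kappa Q$. Otherwise $Q_{m-1}<q(\eta)$, so $\Gamma_m=\kappa Q_{m-1}^4/Q<\kappa q(\eta)^4/Q$.

*(Proof of Part (d)):* If $\Delta[i]>\zeta[i]$, the smallest $m\ge0$ with $\Delta[i]>\eta_m$ satisfies $\Delta[i]\le\eta_{m-1}$. Hence
$$\Delta[i]\le\zeta[i]+\sum_{m\ge0}\eta_{m-1}\mathbf 1_{\Delta[i]>\max\{\eta_m,\zeta[i]\}}.$$
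By (12) and (7), the expected sum over $i$ of the last term is at most
$$2\tau\kappa\Big(5Q+\sum_{m\ge0}Q_m^{-1}\Big)\le11\tau\kappa Q.$$

*(Proof of Part (e)):* Let $B(u,\rho)\subset\Upsilon$ with $\rho>0$, and choose $m$ so that $32Me^{-L_m}(\|u\|+\rho+4D)<\rho$. For any unit vector $a$, one of the two points $u'=u\pm\rho a$ satisfies $|\langle a,c_m-u'\rangle|\ge\rho$. By Lemma 3, level $m$ therefore accepts every cut that satisfies (5).

For all large $i$, we have $m\le m[i]$, and no $m$-truncation changes, by Claim 1 and (9). From then on, no inserted cut is accepted at a level up to $m$, so no inserted cut satisfies (5). A cut accepted at a level $p>m$ would satisfy
$$\beta\le\langle a,c_p\rangle+R_p/2\le\langle a,c_m\rangle+3R_{m+1},$$
by (2), (4), and $w(V_p,a)\le4R_p$. This is (5), so no inserted cut is accepted at any level.

After one more flooding time, all states are equal and remain constant, with estimate $\hat h$. By (4), every cut through $\hat h$ satisfies (5), so no such cut is inserted any more. In Mode I, all later local subgradients at $\hat h$ are therefore zero. In Mode II, every later index is eventually used, so the sum of the subgradients at $\hat h$ is zero for each of them. In both cases, $0\in\partial\Theta[i](\hat h)$ for all large $i$. ∎

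## Appendix IV: Proof of Proposition 1

Let the graph be complete when $\tau$ divides $i+1$, and let it have only self-loops otherwise. Then $T_i\le\tau$. Put
$$r:=\left\lfloor\log_3\frac1{5\sqrt M\eta}\right\rfloor.$$
Since $\eta\le1/(225M)$, we have $r\ge\frac12\log_3(1/\eta)$.

Start from the box $X_{-1}:=[0,1/\sqrt M]^M$. For $n=0,\ldots,Mr-1$, obtain $X_n$ from $X_{n-1}$ by replacing one side with its first or last third. The choice is made by an independent fair coin, and the coordinates are treated cyclically. The two candidates for $X_n$ are at distance at least $3^{-r}/\sqrt M$ from each other.

Let $\Theta_1[i]:=0$. For $k\ge2$, let $\Theta_k[i]:=d(\cdot,X_n)$ when $n\tau\le i<(n+1)\tau$, and keep the last box afterwards. All hypotheses of the proposition hold.

For $n\tau\le i<(n+1)\tau$, the estimate $h_1[i]$ is determined by the earlier coins and the randomness of the algorithm. With probability at least $1/2$, it is therefore at distance at least $3^{-r}/(2\sqrt M)$ from $X_n$. In that event,
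$$\ell[i]\ge\frac{N-1}N\cdot\frac{3^{-r}}{2\sqrt M}\ge\frac54\eta.$$
The expected number of instants with $\ell[i]>\eta$ is thus at least $\tau Mr/2$. Some fixed outcome of the coins attains at least this average. ∎
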